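# The Complexity of Points-to Analysis in Higher-Order Bounded Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the points-to analysis with which Lin and Tzevelekos optimise bounded model checking of higher-order programs with references. For every fixed bound k ≥ 10 on nested calls, deciding whether the analysis reports a given method is complete for alternating exponential time with polynomially many alternations. If aborted branches are pruned, the problem is NEXPTIME-complete. The exact question that the analysis approximates is in NP, provided arithmetic is linear. All three classes rise by one exponential when k is given in unary, and by two when it is given in binary. The lower bounds need only three higher-order references and one conditional. For a unary or binary bound, restricting references to ground types brings the original analysis down to the upper bound for the exact question.

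## 1 Introduction

Bounded Model Checking (BMC) unfolds a program up to a bound and asks a solver whether the unfolding can fail [2,4]. Lin and Tzevelekos [7] (see also [8]) extend the method to a higher-order language with general references, bounding the depth of nested calls. Their translation gives each method a fresh name when it is created. At a call through a variable, it inlines every method that the variable might denote.

To limit this branching, they compute a *points-to set* of names for each variable and reference. The analysis ignores integers, follows both branches of each conditional, and takes unions where branches meet. On their benchmarks it reduces the average running time by more than half.

An approximation of this kind is meant to be cheaper than the question it approximates. We ask whether this one is. Consider the following code, where r and c are references of type unit → unit, and `run c` calls the method stored in c.

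```
1  r := if n then (λ_. run c) else (λ_. run c);
2  let s = !r in
3  let inner = λ_. r := (λ_. run c) in
4  c := (λ_. (c := inner; s ()));
5  s ()
```

Suppose that s has p names. Line 5 branches p ways, each branch calls s again, and each of the resulting p² branches writes a fresh name to r. Repeating lines 2–5 a total of N times therefore produces 2^(2^N) names at bound 4. The program has only two executions, both of length O(N).

All these names have the same code, so one might hope that sharing, or a demand-driven implementation, would remove the cost. We prove that no implementation makes the analysis efficient in the worst case. The table below concerns the question of whether a program may return a method created by a given abstraction. The class Aⱼ is alternating j-fold exponential time with (j−1)-fold exponentially many alternations (polynomially many for j = 1). The *pruned* analysis is a refinement that discards branches known to have aborted.

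| Bound k | Exact question (linear arithmetic) | Pruned analysis | Analysis of [7] |
|---|---|---|---|
| fixed, k ≥ 10 | in NP | NEXPTIME-complete | A₁-complete |
| unary | in NEXPTIME | 2NEXPTIME-complete | A₂-complete |
| binary | in 2NEXPTIME | 3NEXPTIME-complete | A₃-complete |

In each row, both analyses are unconditionally harder than the exact question. At k = 10, the largest bound used in the systematic experiments of [7], the analysis is polynomial-time equivalent to the first-order theory of real addition, which is A₁-complete [1]. These are worst-case results and do not conflict with those experiments.

The closest result in program analysis is Van Horn and Mairson's theorem that kCFA is EXPTIME-complete when contours have a fixed positive length [12]. We borrow their view of an analysis as a programming language, in which approximation supplies Cartesian products. Their closures range over an exponential set, whereas fresh names allow the product to be iterated. Muth and Debray [9] trace the hardness of flow-sensitive analyses to the need to keep correlations between variables. In the present setting, it is forgetting the correlations that costs an exponential.

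Our other source is the complexity theory of queries on complex values [5,6]. Koch [6] proved that monad algebra with atomic equality is NEXPTIME-complete without negation, and complete for exponential time with linearly many alternations with negation. Repeated squaring of sets of trees, and the description of elements by their derivations, come from that work. We show that a similar query language runs inside the points-to analysis, and that it stays hard at constant call depth. We know of no earlier complexity classification of this analysis.

Section 2 defines the analysis and states the classification. Section 3 translates a small language of sets into programs, and Section 4 uses it for the lower bounds. Section 5 proves the upper bounds, and Section 6 treats ground references.

## 2 The Language and Its Analysis

The language HORef of [7] has the following types and terms.

θ ::= unit | int | θ × θ | θ → θ

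M ::= fail | x | i | () | r := M | !r | M ⊕ M | ⟨M,M⟩ | π₁M | π₂M | x M | λx.M | if M then M else M | let x = M in M | letrec f = λx.M in M

References r are global and may have any type. A type is *ground* if it contains no arrow. A *program* is a well-typed term whose free variables are ground. Its size n counts the type of every subterm, and each abstraction carries a distinct label. We write M;M′ for sequencing and `run r` for `let q = !r in q ()`.

Evaluation is call-by-value and proceeds from left to right. A call at bound k ≥ 1 evaluates the body at bound k−1. A call at bound 0 aborts, as does `fail`. We start with no methods and with unassigned references, and reading an unassigned reference aborts.

*The analysis.* An abstract value of function type is a finite set of *closures* (λx.M, ρ), where ρ gives abstract values to the free variables of λx.M. Abstract values of product type are pairs, and unit and int have one abstract value each. We write ⊥ for the value whose sets are all empty, and ⊔ for componentwise union. An abstract store s maps references to abstract values.

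The analysis ⟦M⟧ₖ(ρ,s) returns a value and a store. We omit k, ρ and s on the left-hand sides.

**Base Cases:**

- ⟦fail⟧ = ⟦i⟧ = ⟦()⟧ = (⊥, s).
- ⟦x⟧ = (ρ(x), s) and ⟦!r⟧ = (s(r), s).
- ⟦λx.M⟧ = ({(λx.M, ρ)}, s), with ρ restricted to the free variables.

**Inductive Cases,** where (A,s₁) = ⟦M⟧ₖ(ρ,s):

- ⟦r := M⟧ = (⊥, s₁[r ↦ A]) and ⟦πᵢM⟧ = (πᵢA, s₁).
- ⟦⟨M,M′⟩⟧ = (⟨A,A′⟩, s₂) and ⟦M ⊕ M′⟧ = (⊥, s₂), where (A′,s₂) = ⟦M′⟧ₖ(ρ,s₁).
- ⟦let x = M in M′⟧ = ⟦M′⟧ₖ(ρ[x ↦ A], s₁).
- ⟦letrec f = λx.M″ in M′⟧ = ⟦M′⟧ₖ(ρ[f ↦ {g}], s). Here g is the closure of λx.M″, marked so that f is bound to {g} whenever g is called.
- ⟦if M then M₁ else M₀⟧ = ⟦M₁⟧ₖ(ρ,s₁) ⊔ ⟦M₀⟧ₖ(ρ,s₁).
- ⟦x M⟧ = (⊥, s₁) if k = 0 or ρ(x) = ∅. Otherwise it is the join of ⟦M′⟧ₖ₋₁(ρ′[y ↦ A], s₁) over all (λy.M′, ρ′) ∈ ρ(x).

This is the algorithm of [7], with closures in place of names. That algorithm gives each of its fresh variables a points-to set once, and merging never changes it. A name thus determines a closure, obtained by recursively replacing the names in the sets of its free variables. This replacement preserves labels, unions and emptiness. By induction on k and M, it takes each clause of [7] to the clause above.

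The two printed versions of the algorithm differ slightly. Section 5 of [7] omits the decrement of k at calls, and its Appendix B omits the binding of the argument in x M. We include both. Neither affects our lower bounds, whose programs pass only unit arguments and never exhaust the bound.

*The pruned analysis.* The clauses above continue after a certain abort. The pruned analysis instead returns a special result † for `fail`, and for a call with k = 0 or ρ(x) = ∅. The result † is neutral for ⊔. In every other position, a subterm that yields † makes the whole term yield †.

*Decision problems.* An instance consists of a program M of function type, a label ℓ and a bound k.

- **PT** asks whether the value in ⟦M⟧ₖ(⊥,⊥) contains a closure labelled ℓ.
- **PT†** asks the same of the pruned analysis. The result † counts as no.
- **Exact** asks whether, for some values of its free variables, M returns a method labelled ℓ within bound k. For this problem the operators ⊕ are +, −, ≤ and =.

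We consider three *regimes*. The bound is fixed in regime 0, given in unary in regime 1, and given in binary in regime 2.

Let exp₀(x) = x and expⱼ₊₁(x) = 2^(expⱼ(x)). Let Nⱼ be nondeterministic time expⱼ(poly). Let Aⱼ₊₁ be alternating time [3] expⱼ₊₁(poly) with expⱼ(poly) alternations. In regime j, the quantity n^O(k+1) is at most expⱼ of a polynomial in the size of the instance. All reductions are polynomial-time many-one reductions.

**Theorem 1 (Classification).** *Let j ∈ {0,1,2}, and if j = 0 fix any k ≥ 10. In regime j, PT is Aⱼ₊₁-complete, PT† is Nⱼ₊₁-complete, and Exact is in Nⱼ. In particular, neither PT nor PT† reduces to Exact.*

*Proof.* Completeness follows from Theorems 2 and 3 below.

For Exact, an execution evaluates at most n + n² + … + nᵏ⁺¹ subterms. Guess the outcome of every conditional and comparison, splitting disequalities into < and >. Execute the program using environments, and introduce a variable for each integer result. The guesses are realisable iff a system of linear constraints of size n^O(k+1) has an integer solution. That problem is in NP [10].

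Finally, Nⱼ is closed under reductions and Nⱼ₊₁ ⊆ Aⱼ₊₁. The nondeterministic time hierarchy theorem [11] gives Nⱼ ≠ Nⱼ₊₁. ∎

## 3 A Translation from Set Programs to HORef

We introduce a language that describes what the analysis can be made to compute. A *value* is a nonempty finite set of cells. A *cell* is tt, ff, or a pair [A,B] of values. A *flag* is a value contained in {tt,ff}, and it is *on* if it contains tt.

Fix a regime j and an integer m ≥ 1, and put N = expⱼ(m). The *set programs* are

e ::= x | tt | ff | both | [e,e] | e ? e : e | let x = e in e | for [x,y] in e do e | not e | iter(x.e, e).

Variables and `let` have their usual meaning. Writing Vᵢ for the value of eᵢ, the other forms are evaluated as follows.

- tt, ff and both have values {tt}, {ff} and {tt,ff}.
- [e₁,e₂] has value {[V₁,V₂]}.
- e₀ ? e₁ : e₂ requires V₀ to be a flag. Its value is the union of V₁, taken if tt ∈ V₀, and V₂, taken if ff ∈ V₀.
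- for [x,y] in e₀ do e₁ requires V₀ to consist of pairs. Its value is the union, over [A,B] ∈ V₀, of the values of e₁ with x = A and y = B.
- not e₀ requires V₀ to be a flag. Its value is {ff} if V₀ is on, and {tt} otherwise.
- iter(x.e₁, e₀) applies the map x ↦ e₁ to V₀ exactly N times.

A program has no value if one of these requirements fails in any part of its evaluation, including either operand of a selection.

Let κ be 0, m+1 or 2ᵐ+1 in regime 0, 1 or 2 respectively. The *depth* d(e) measures the call depth that e will need. Variables and constants have depth 0. Pairs and `let` have the maximum depth of their parts. The same holds for selection and `not`, except that their depth is at least 1. Finally,

d(for [x,y] in e₀ do e₁) = max(d(e₀), 2 + d(e₁)),

d(iter(x.e₁, e₀)) = max(d(e₀), κ + d(e₁)).

The translation e° uses three references r₁, r₂, r₃. These references, and all values being translated, have type unit → unit. Passing data through the store lets this one type represent arbitrarily nested sets. A closed set program e becomes the following program Mₑ, where inp is a free integer variable.

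```
let T = λ_. () in
let F = λ_. r1 := !r2 in
let U = if inp then T else F in e°
```

In the clauses below, u, v, w, z and f are fresh.

**Base Cases:** x° = x, tt° = T, ff° = F and both° = U.

**Inductive Cases:**

```
[e1,e2]°  =  let v = e1° in let w = e2° in
             λ_. (r1 := v; r2 := w; run r3)

(e0 ? e1 : e2)°  =  let u = e0° in let v = e1° in let w = e2° in
                    (r1 := v; r2 := w; u (); !r1)

(let x = e0 in e1)°  =  let x = e0° in e1°

(for [x,y] in e0 do e1)°  =
     let u = e0° in
     (r3 := (λ_. let x = !r1 in let y = !r2 in r1 := e1°);
      u (); !r1)

(not e0)°  =  let u = e0° in
              (r1 := F; r2 := fail; u ();
               let z = !r1 in (r1 := T; r2 := F; z (); !r1))
```

In regime 0, iter(x.e₁,e₀)° consists of `let x = e0° in`, then N copies of `let x = e1° in`, then x. In the other regimes it is

```
let u = e0° in
(r3 := (λ_. let x = !r1 in r1 := e1°); Grow; r1 := u; run r3; !r1)
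```

To define Grow, put Dbl(r) = `let f = !r in r := (λ_. (f (); f ()))`, and let Dbl(r)ᵐ be a sequence of m copies of it.

- In regime 1, Grow is Dbl(r₃)ᵐ.
- In regime 2, Grow is r₂ := (λ_. Dbl(r₃)); Dbl(r₂)ᵐ; run r₂.

If `iter` is nested at most three deep, Mₑ can be computed in time polynomial in |e| and m.

We *decode* the closures of T and F as tt and ff. A closure (λ_.…, ρ) made by the clause for pairs is decoded as [dec ρ(v), dec ρ(w)]. Nonempty sets are decoded elementwise.

**Lemma 1 (Simulation).** *Suppose that e has value V in an environment η and that k ≥ d(e). Let ρ bind T, F and U as in Mₑ, and let dec ρ(x) = η(x) for each free variable x of e. Then, for every store s, the value in ⟦e°⟧ₖ(ρ,s) decodes to V. If e does not use `not`, the same holds for the pruned analysis.*

The proof is in Appendix A.

## 4 Hardness of the Analysis

**Theorem 2 (Hardness).** *In regime j, with k ≥ 10 if j = 0, PT is Aⱼ₊₁-hard and PT† is Nⱼ₊₁-hard. Both statements hold for programs with the following properties:*

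- *there are three references, and all references and methods have type unit → unit;*
- *there is no letrec and no arithmetic;*
- *there is one conditional, which lies outside all abstractions.*

*The programs used for PT† contain no `fail`, and the two analyses agree on them.*

We first set up some notation.

*Derived forms.* We use the following abbreviations.

- e ∪ e′ is both ? e : e′.
- e ∧ e′ is e ? e′ : ff. On flags, it is on iff both operands are on.
- fst e is for [x,y] in e do x, and snd e is for [x,y] in e do y.
- box e is [e,ff].
- for x in e do e′ is for [x,_] in e do e′.

A `for` whose body is a flag acts as an existential quantifier. The *listing* of a nonempty set 𝒳 of values is the value {[X,{ff}] : X ∈ 𝒳}. Note that `for x in` a listing binds x to one member of 𝒳 at a time.

A list a₁…aₜ is coded as [a₁,[a₂,…[aₜ,ff]…]]. Elements of a finite set Z are coded as lists of ⌈log₂|Z|⌉ bits tt or ff.

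*Pictures and tests.* Let D = {0,1}² and Σ = D × D. A word of Dᴺ is the address of a square in a 2ᴺ × 2ᴺ grid. It spells the row and the column in binary, least significant bit first.

A *picture* over a finite alphabet Γ is a map X : Dᴺ → Γ. We code it as a quadtree. A map on D⁰ is coded by its letter. A map X on Dᵗ⁺¹ is coded as [[X₀₀,X₀₁],[X₁₀,X₁₁]], where X_d(a) = X(da). Put

sq(s) = for x in s do for y in s do box [x,y].

The following programs evaluate to the listings of all words in Σᴺ and of all pictures. They have depth at most κ+4.

Words = iter(s. for x in s do ⋃_{d∈Σ} box [d,x], box ff)

Pics = iter(s. let t = sq(s) in sq(t), ⋃_{γ∈Γ} box γ)

We bind both by an outermost `let` and use them as variables.

A *test* 𝒯 is a deterministic automaton (Q,q₀,δ) over Σ, together with a predicate out on Q × Γ × Γ. A word c ∈ Σᴺ is a pair of addresses c¹, c². The test *holds* of pictures X and Y if

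out(δ*(q₀,c), X(c¹), Y(c²)) for every c ∈ Σᴺ.

The reduction rests on the next lemma, proved in Appendix B. It provides universal quantification over the addresses without negation and with bounded nesting.

**Lemma 2 (Tests).** *From a test 𝒯 one can compute in polynomial time a set program 𝒯(x,y) that, on pictures X and Y, evaluates to a flag which is on iff 𝒯 holds of them. The program does not use `not`, has depth at most 2κ+6, and nests `iter` at most two deep.*

*Proof of Theorem 2.* Take a language in Aⱼ₊₁ and a one-tape alternating machine for it. The states are divided between two players, ∃ and ∀. The initial state belongs to ∃, a player who cannot move loses, and the input is accepted iff ∃ wins. For a language in Nⱼ₊₁, we take a machine whose only ∀-state has no transitions.

Given an input w, choose m polynomial in |w| so that, with N = expⱼ(m), every computation has fewer than 2ᴺ − |w| steps and fewer than N changes of player. We may then regard the tape as a cycle of length 2ᴺ.

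Write C ⇒ C′ if the owner of configuration C can reach C′ by a sequence of their own moves, and C′ belongs to the other player. Since all plays are finite,

(∗) the owner of C wins iff C ⇒ C′ for some C′ whose owner loses.

*Encoding ⇒ by tests.* A letter of Γ is a tuple (s,h,q,t). It consists of a tape symbol s, a head bit h, a state q, and an action t, which is a transition or *idle*. A row of a picture describes a configuration through its components s, h and q.

Consider a square in row i and column l with letter (s,h,q,t), and a square in row i′ and column l′ with letter (s′,h′,q′,t′). The test Valid requires the following of every such pair.

1. If i′ = i, then (q′,t′) = (q,t).
2. If t is a transition, then its source state is q, and if h = 1 it reads s. If moreover i′ = 0, then q and q′ have the same owner.
3. If i′ = i+1 and t is idle, then q′ = q. If moreover l′ = l, then (s′,h′) = (s,h).
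4. Suppose that i′ = i+1, and that t enters state q₁, writes s₁ and moves by ε ∈ {−1,0,1}. Then q′ = q₁. If l′ = l, then s′ = s₁ when h = 1, and s′ = s when h = 0. If l′ ≡ l+ε modulo 2ᴺ, then h′ = h.
5. If i = 0 and i′ = 2ᴺ−1, then q and q′ have different owners.

Call X *valid* if Valid holds of (X,X). Suppose the first row of a valid picture is a reachable configuration C. By conditions 1–4, each later row repeats its predecessor or follows from it by a move of the owner of C. By condition 5, the last row is a configuration C′ with C ⇒ C′. Conversely, every such C′ arises from a valid picture, obtained by padding a computation with idle rows.

The test Link requires (s,h,q) = (s′,h′,q′) when i = 2ᴺ−1, i′ = 0 and l = l′. It says that the last row of the first picture and the first row of the second describe the same configuration. The test Init requires row 0 to describe the initial configuration on w.

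The relations between addresses used in Valid and Link are recognised by fixed automata. For Init, the automaton records whether i = 0, the first ⌈log₂(|w|+1)⌉ bits of l, and whether a later bit of l is 1. It has polynomially many states.

*The nondeterministic case.* Here w is accepted iff the initial configuration has a ⇒-successor. This holds iff the following flag is on:

for x in Pics do Valid(x,x) ∧ Init(x,x).

This program has depth at most 2κ+8 and does not use `not`.

*The alternating case.* Define W₀ = ∅ and

Wₜ₊₁ = {X valid : there is no Y ∈ Wₜ such that Link holds of (X,Y)}.

Call a valid picture *proper* if its first row is a reachable configuration. Its *height* is the length of the longest ⇒-chain starting at its last row. We claim that a proper picture of height less than t belongs to Wₜ iff the owner of its last row loses.

The claim is vacuous for t = 0. Let X be proper, with height less than t+1 and last row C′. The valid pictures Y linked to X are proper and have height less than t. Their last rows are exactly the ⇒-successors of C′. As Wₜ contains only valid pictures, the induction hypothesis and (∗) show that one of these Y belongs to Wₜ iff the owner of C′ wins. This proves the claim.

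All proper pictures have height less than N. By (∗), w is therefore accepted iff some X ∈ W_N satisfies Init.

Represent a set W of pictures by a value with one cell [X,f] for each picture X, where the flag f is on iff X ∈ W. Then Pics represents W₀. If g represents Wₜ, then Wₜ₊₁ is represented by

step(g) = for x in Pics do [x, Valid(x,x) ∧ not (for [y,f] in g do f ∧ Link(x,y))].

Hence w is accepted iff the following flag is on:

for [x,f] in iter(g. step(g), Pics) do f ∧ Init(x,x).

The depth of step is at most 2+2+(2κ+6). The whole program therefore has depth at most 3κ+10, and it nests `iter` at most three deep.

*The reduction.* Let e be the appropriate program. Output Mₑ and the label of T. In regime 0 the fixed bound suffices, since κ = 0. In regimes 1 and 2, output the bound 3κ+10, which has polynomial length in unary and in binary respectively. By Lemma 1, the instance is positive iff w is accepted. The stated restrictions are immediate from the definition of Mₑ. ∎

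The last sentence of Theorem 2 shows that Nⱼ₊₁-hardness survives any change to the treatment of failure, exhausted bounds and empty sets. Only the alternation depends on these details. It comes from the rule that a call through an empty set leaves the store unchanged, which the translation of `not` uses as an emptiness test.

## 5 Matching Upper Bounds

**Theorem 3 (Membership).** *For some L = n^O(k+1), PT is decidable in alternating time 2^O(L) with O(L) alternations, and PT† is decidable in nondeterministic time 2^O(L).*

A points-to set may be too large to store within these bounds, so we work with one element at a time.

*Straight-line procedures.* A procedure has *captured* inputs, *passed* inputs and outputs. Each variable holds a set of closures of one function type, which we call the type of the variable. A closure is now a label with a tuple of captured sets. The body is a sequence of instructions of the following forms, each assigning to new variables.

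```
u := ∅                  u := v ∪ w             u := new_ℓ(v1,…,vp)
u := v if w ≠ ∅         u := v if w = ∅        (u1,…,uq) := call v (w1,…,wp)
```

The instruction new_ℓ creates a singleton. The two guards, *positive* and *negative*, return ∅ when their condition is false.

There is a main procedure, which has bound k and no inputs. For each label ℓ and each b < k there is a procedure P(ℓ,b) of bound b. Procedures of bound 0 contain no calls. A call in a procedure of bound b runs, for every closure in v, the procedure P(ℓ,b−1) for its label ℓ. The inputs are the closure's captured sets and w₁,…,wₚ. The call returns the componentwise union of the outputs.

**Lemma 3 (Compilation).** *Each of the two analyses can be compiled in polynomial time to procedures of at most B = n^O(1) instructions, such that the main procedure outputs the points-to set of the result (∅ if it is †). The code of a procedure depends on its bound only through whether that bound is 0. For the pruned analysis, no negative guards are needed. For the original analysis of a program with only ground references, no guards are needed.*

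The proof is in Appendix C.

*Proof of Theorem 3.* We define *frames*, which describe activations of procedures, and *names*, which describe closures. A frame α has a procedure, a bound b and a start time σ(α). Its i-th instruction has time

τ(α,i) = σ(α) + i(B+2)ᵇ.

A variable has the time of the instruction that assigns it. Inputs have time τ(α,0).

- The root frame runs the main procedure and starts at time 0.
- If instruction i of a frame β is new_ℓ, then (β,i) is a name with label ℓ and time τ(β,i).
- Suppose that instruction i of α is a call through v, and g is a name of the type of v with time at most τ(α,i−1). Then (α,i,g) is a frame. It runs the procedure for the label of g at bound b−1, and starts at τ(α,i−1)+1.

Since 1 + B(B+2)ᵇ⁻¹ < (B+2)ᵇ, all variables of (α,i,g) have times strictly between τ(α,i−1) and τ(α,i). All times are thus at most L = B(B+2)ᵏ.

A frame (α,i,(β,i′)) starts strictly later than both α and β. Written out in full, it is therefore a binary tree of height at most L. So frames and names have descriptions of length 2^O(L), and descriptions can be checked in time polynomial in their length.

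We associate a set of names Val(α,u) with each variable u of each frame α.

- (E1) For ∅, unions and guards, apply the operation to the sets Val(α,·) of the operands.
- (E2) If instruction i is u := new_ℓ(…), then Val(α,u) = {(α,i)}.
- (E3) If u is the c-th result of a call through v at instruction i, then Val(α,u) = ⋃_{g ∈ Val(α,v)} Val((α,i,g), out_c), where out_c is the callee's c-th output.
- (E4) If u is the c-th passed input of (α,i,g), its set is Val(α,w_c), where w_c is the c-th argument of instruction i of α.
- (E5) If u is the c-th captured input of (α,i,(β,i′)), its set is Val(β,v_c), where v_c is the c-th operand of instruction i′ of β.

By induction on time, every name in Val(α,u) has the type of u and is no later than u. Hence the frames in (E3) exist. Every right-hand side refers to strictly earlier variables, so Val is well defined.

Decode a name (β,i) as the closure with its label and with the decoded sets Val(β,v₁),…,Val(β,vₚ). This is again a recursion on time. We claim that, in every frame, the decoded sets Val(α,u) are the values computed by its procedure from its decoded inputs.

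The proof is by induction on the bound, and then on the instruction. Decoding preserves unions and emptiness, which handles (E1), and (E2) is immediate. By (E4) and (E5), the decoded inputs of (α,i,g) are the captured sets of the decoding of g and the decoded arguments. The induction hypothesis for that frame then gives (E3).

It remains to decide whether the root's output contains a name labelled ℓ.

*An alternating algorithm.* The equations express g ∈ Val(α,u) by a formula of constant size. This formula has at most one quantifier over names, and its recursive atoms are membership statements about earlier variables. An alternating machine guesses the required name and evaluates these formulas recursively, dualising at negations. There are at most L+1 levels. Each takes time 2^O(L) and O(1) alternations. This proves the bound for PT.

*A nondeterministic algorithm.* In the absence of negative guards, define a procedure pick(α,u) as follows.

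- At ∅, reject.
- At new_ℓ, return the name in (E2).
- At a union, continue with either operand.
- At an input, continue with the variable specified by (E4) or (E5).
- At v if w ≠ ∅, run pick(α,w), discard its result, and continue with v.
- At a call, compute g = pick(α,v) and continue with out_c in (α,i,g).

By induction on time, the possible results are exactly the elements of Val(α,u). Each step invokes pick on at most two earlier variables, so there are at most 2ᴸ⁺¹ steps. We store frames as records with pointers, which makes the running time polynomial in n, L and the number of steps. This proves the bound for PT†. ∎

## 6 Programs with Ground References

The example in the introduction squares a set because a method can hand back, through the store, another method of its own type. With ground references this is impossible, and the extra exponential disappears from the upper bound.

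**Theorem 4 (Ground references).** *For programs whose references are ground and whose types have size at most h, PT is decidable in nondeterministic time n^O((k+1)h). Thus PT for programs with ground references is in Nⱼ in regimes j = 1, 2. It is in NP if both k and h are fixed.*

*Proof.* By Lemma 3 there are no guards, so pick applies. One invocation is a chain of at most L+1 steps that continue with another variable. All variables on this chain have the same type θ.

A step makes a nested invocation only at a call, where it picks an element of the called variable v. The store contributes no outputs, so θ is the result type of v or a product component of it. The type of v is therefore strictly larger than θ.

Nested invocations consequently reach depth at most h, and the total number of steps is at most (L+2)ʰ. The remaining claims follow from h ≤ n. ∎

By Theorems 2 and 4 and the hierarchy theorem, higher-order references make the analysis of [7] strictly harder in regimes 1 and 2. The same holds in regime 0 for k ≥ 10 and bounded type size, as long as the size bound admits unit → unit. The upper bound for Exact holds with or without such references.

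## A Proof of Lemma 1

We use structural induction on e, for all k, ρ and s. The hypothesis applies to every store, so it does not matter what a subexpression leaves in the references. Variables, constants, pairs and `let` are immediate. We write T and F also for their closures.

1. **Selection.** The variable u holds a nonempty subset of {T,F}. Since k ≥ 1, the call u () analyses each body, starting with r₁ = v and r₂ = w. The body of T leaves v in r₁, and the body of F puts w there. The join gives the required union.

2. **for.** Every closure in u was made by the clause for pairs. All branches of u () start from the same store, in which r₃ holds the single closure just created.

   Consider a branch whose closure decodes to [A,B]. It writes its two captured sets to r₁ and r₂, and calls the closure in r₃. That closure binds x and y to these sets and evaluates e₁° at bound k−2 ≥ d(e₁). By the induction hypothesis, it leaves in r₁ a set that decodes to the value of e₁ at A and B. The join takes the union over all branches.

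3. **not.** The assignment r₂ := fail makes r₂ empty. After u (), the reference r₁ therefore holds {F} if T ∈ u, and ∅ otherwise. This set becomes z.

   If z = {F}, the call z () copies {F} from r₂ to r₁. If z = ∅, the call leaves the store unchanged, so r₁ holds {T}. Both outcomes are as required.

4. **iter.** In regime 0, apply the induction hypothesis N times.

   For the other regimes, suppose that r holds a single closure g and that Dbl(r) is executed t times. Then r again holds a single closure. By induction on t, calling it at bound k ≥ t+1 executes the body of g exactly 2ᵗ times in succession, at bound k−t−1. These calls go through captured variables, so later assignments to r do not affect them.

   In regime 1, Grow executes Dbl(r₃) exactly m = κ−1 times. In regime 2, the observation applied to r₂ shows that Grow executes Dbl(r₃) exactly 2ᵐ = κ−1 times. Here k ≥ κ ≥ m+1, as needed.

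   In both regimes, `run r3` thus executes `let x = !r1 in r1 := e1°` exactly 2^(κ−1) = N times, at bound k−κ ≥ d(e₁). Apply the induction hypothesis to each execution.

Outside case 3, the analysis never meets `fail`, a call through an empty set, or a call at bound 0. If e does not use `not`, the pruned analysis therefore performs the same computation. ∎

## B Proof of Lemma 2

Call a set program *shallow* if it is built from variables, constants, pairs, selection, `let`, fst and snd. Shallow programs have depth at most 2, because a `for` adds to the depth of its body only.

Any function of at most three arguments between coded finite sets has a shallow program of size polynomial in its table. The program extracts the bits using fst and snd, and follows a decision tree. The same method selects the child of a quadtree specified by a digit in D.

*Checking one word.* We define chk(x,y,c) for pictures x, y and a word c ∈ Σᴺ. Iterate N times on a tuple (q,c,x,y), coded by nested pairs, starting with q = q₀. In one round, let d = (d¹,d²) be the first letter of c, and replace the tuple by

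(δ(q,d), snd c, child d¹ of x, child d² of y).

The round is shallow. It is defined each time, since the word and the trees lose one level per round. After N rounds the tuple contains δ*(q₀,c), X(c¹) and Y(c²), to which we apply out. The program chk has depth at most κ+2.

*Comparing words.* We define eq(a,b) for words of length at least N. Iterate on (f,a,b), starting with f = tt. A round conjoins f with the equality of the first letters, and removes those letters. The final flag is on iff the first N letters agree. This program also has depth at most κ+2.

*Quantifying over all words.* A *table* for a predicate P on Σᴺ has one cell [c,f] for each word c, where f is on iff P(c) holds. Let P₀ be the predicate computed by chk. A table for it is

start = for c in Words do [c, chk(x,y,c)].

Define

round(g) = for c in Words do [c, ⋀_{d∈Σ} (for [a,f] in g do f ∧ eq(a,[d,c]))].

If g is a table for P, then round(g) is a table for the predicate

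c₁…c_N ↦ ∀d ∈ Σ. P(d c₁…c_{N−1}).

By induction, t ≤ N rounds applied to start produce a table for

c₁…c_N ↦ ∀u ∈ Σᵗ. P₀(u c₁…c_{N−t}).

After N rounds, each flag in the table is on iff P₀ holds of all words. We may therefore take

𝒯(x,y) = snd iter(g. round(g), start).

The depth of round is at most 2+2+(κ+2), and that of start is at most κ+4. Hence 𝒯(x,y) has depth at most 2κ+6. It nests `iter` two deep and does not use `not`. ∎

## C Proof of Lemma 3

An abstract value is a tuple of sets, with one set for each function type reached from its type by projections. Environments and stores are flattened in the same way, and all these tuples have polynomial length.

The procedure for an abstraction captures the sets of its free variables. Its passed inputs are the argument and the store, and its outputs are the result and the store. A recursive method begins by recreating its own closure from its captured inputs. The main procedure begins by setting the sets of the store to ∅.

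We traverse each body once, keeping track of the variables that currently hold its environment and store.

- Variables, assignments, dereferences, `let`, pairs and projections only change this bookkeeping.
- Abstractions and `letrec` produce new_ℓ.
- Constants, arithmetic results and `fail` give ⊥, whose sets are produced by u := ∅.
- A conditional produces the code of its test, then the code of both branches from the same store, then componentwise unions.
- An application at bound 0 produces the code of its argument, gives ⊥, and keeps the resulting store.
- An application through v at a positive bound produces the code of its argument and a call. For each component of the store, we then take the union of the returned set with `old if v = ∅`, where old is that component just before the call.

These are the clauses of Section 2, so correctness follows by induction on the bound and the term. Each subterm contributes polynomially many instructions. Guards arise only from components of the store, and ground references have none.

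For the pruned analysis, add a store component *live*, initially a singleton with a dummy label. The code for `fail`, and for an application at bound 0, sets live to ∅. Other applications produce a call without the negative guards. At the end of each branch of a conditional, and of each procedure, guard all result and store components by the condition that the current live is nonempty.

Induction on the bound and the term gives two facts.

1. If live is empty on entry, it is empty on exit.
2. If live is nonempty on entry, it is empty on exit iff the pruned result is †. Otherwise the variables hold the pruned result.

Indeed, the guards make a dead branch contribute only empty sets to a union. A call through an empty set returns only empty sets, including live. Fact 1 propagates an abort through the rest of a sequence. The guarded output of the main procedure is therefore the required set, and all guards used are positive. ∎
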